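\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\natu}{\mathbb{N}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsD}{\boldsymbol{D}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\bsalpha}{\boldsymbol{\alpha}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\wal}{\mathrm{wal}}
\newcommand{\tu}{\tilde t_u}
\newcommand{\tj}{\tilde t_j}

\begin{document}
\title{A short proof of dimension-independent convergence for the median of randomized nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
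Pan proved that the median of randomized base-2 digital net estimators converges with high probability at a rate close to $n^{-\alpha-\lambda-1/2}$ for integrands of mixed smoothness $\alpha+\lambda$. The constant is independent of the dimension under a summability condition linking the ANOVA components of the integrand to the quality parameters of the net. We give a short, self-contained proof of this theorem under the same assumptions. We bound one fractional moment of the error, which reduces the analysis to H\"older's inequality and a geometric series, and we prove the required estimate of Walsh coefficients directly. Under these assumptions, the argument also gives the same rate for the root mean squared error, with a number of replicates that depends on neither $n$ nor the dimension.
\end{abstract}

\section{Introduction}

Quasi-Monte Carlo (QMC) rules estimate an integral over $[0,1]^s$ by averaging the integrand over $n$ evenly spread points. Digital nets \cite{DP} are a standard source of such points, and random linear scrambling \cite{Mat} turns them into unbiased estimators. For smooth integrands, the variance of these estimators is dominated by rare bad scrambles. The median of independent replicates discards those scrambles and can converge much faster than the mean.

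This effect was established for analytic integrands by Pan and Owen \cite{PO1,PO2}, and for finite smoothness by Pan \cite{PanAuto}. Worst-case bounds for median rules appear in \cite{GL,GSM}. In \cite{Pan}, Pan found conditions under which the error bound for a fixed integrand does not grow with $s$. Our purpose is to simplify the proof of that result. For integer smoothness and linear scrambling it reads as follows. The general statement, which contains \cite[Theorem 5]{Pan}, is Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:intro}
Let $k\in\natu$, $\eta>0$ and $f\in C^{(k,\dots,k)}([0,1]^s)$. Let $\hat\mu^{(r)}$ be the median of $2r-1$ estimates from independent random linear scramblings, with digital shifts, of a base-2 digital net with $n=2^m$ points whose $t$-value is bounded in $m$. There is a constant $C$ such that, for all $m,r\in\natu$, with probability at least $1-2^{-r}$,
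$$\Big|\hat\mu^{(r)}-\int_{[0,1]^s}f(\bsx)\rd\bsx\Big|\le C\,\Vert f\Vert_{k-1,1}\,n^{-k-1/2+\eta}.$$
The seminorm $\Vert f\Vert_{k-1,1}$ is defined in Section~\ref{sec:anova} and is finite. The constant $C$ is independent of $s$ under conditions \eqref{eqn:product} and \eqref{eqn:summable}, taken with $\alpha=k-1$ and $\lambda=d=1$.
\end{theorem}

The proof in \cite{Pan} selects a set of dangerous Walsh frequencies, using one threshold for each subset of the variables. It bounds the Walsh coefficients outside this set (Lemma 5 there), counts the frequencies inside it with generating functions (Lemmas 6 and 7), and tunes the thresholds to balance the two estimates. Later analyses of Hankel designs \cite{GLT} and coarse scrambling \cite{YZP} also work with thresholds.

Our proof has no exceptional set, thresholds or counting lemmas. It starts from the inequality
$$\e|\hat\mu-\mu|^p\le\sum_{\bsk\ne\bszero}\Pr(\bsk\text{ lies in the dual net})\,|\hat f(\bsk)|^p,\qquad 0<p\le2,$$
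for the error of one replicate. With the right $p$, the sum is bounded by a product of geometric series. The summability condition of \cite{Pan} is exactly what keeps this product bounded as $s\to\infty$.

Small powers are a familiar device in QMC. Goda, Suzuki and Matsumoto \cite{GSM} combine them with Markov's inequality to bound worst-case errors of median rules. Ouyang, Dick and Ye \cite[Proposition 5.3]{ODY} bound moments of order between $1$ and $2$ for random lattice rules. Our contribution is the observation that one such moment, combined with mean-square bounds on blocks of Walsh coefficients, recovers both the rate and the tractability condition of \cite{Pan}. The block bounds are due to Pan \cite{PanAuto,Pan}, and they rest on work of Dick \cite{Dick} and a formula of Suzuki and Yoshiki \cite{SY}. We give short proofs of the versions we need, so no lemma from these papers is assumed.

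Section~\ref{sec:back} sets up the estimator and proves three elementary lemmas. Section~\ref{sec:anova} defines the smoothness class and states the block bound. Section~\ref{sec:main} proves the moment bound and the main theorem, and Section~\ref{sec:disc} comments on their scope. Appendix~\ref{app:block} proves the block bound. Appendix~\ref{app:rls} specializes the main theorem to linear scrambling.

\section{Background and notation}\label{sec:back}

We mostly keep the notation of \cite{Pan}. Thus $\natu=\{1,2,\dots\}$, $\natu_0=\natu\cup\{0\}$ and $1{:}s=\{1,\dots,s\}$. For $\bsalpha\in\natu_0^s$, the mixed partial derivative of $f$ of order $\bsalpha$ is $f^{(\bsalpha)}$. The class $C^{(\alpha,\dots,\alpha)}([0,1]^s)$ consists of the functions for which $f^{(\bsalpha)}$ exists and is continuous whenever $\max_j\alpha_j\le\alpha$. The integrand $f$ is real and continuous, with integral $\mu$.

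\subsection{Randomized digital nets}

Let $n=2^m$, and let $\vec i\in\{0,1\}^m$ list the binary digits of $i\in\{0,\dots,n-1\}$. Let $C_1,\dots,C_s\in\{0,1\}^{\infty\times m}$ be random matrices. Let the digital shifts $\vec D_1,\dots,\vec D_s\in\{0,1\}^\infty$ consist of independent fair bits, independent of the matrices. The $j$-th coordinate of the point $\bsx_i$ has binary digits
$$\vec x_{ij}=C_j\vec i+\vec D_j \bmod 2,\qquad\text{and we set}\qquad \hat\mu=\frac1n\sum_{i=0}^{n-1}f(\bsx_i).$$
The median of $2r-1$ independent copies of $\hat\mu$ is denoted by $\hat\mu^{(r)}$. These are the infinite-precision estimators $\hat\mu_\infty$ and $\hat\mu^{(r)}_\infty$ of \cite{Pan}.

Two examples are of main interest. In the \emph{completely random design}, all entries of the $C_j$ are independent fair bits. In \emph{random linear scrambling}, $C_j=M_j\mathcal C_j$ for fixed $\mathcal C_j\in\{0,1\}^{m\times m}$. The $M_j\in\{0,1\}^{\infty\times m}$ are independent and lower triangular, with ones on the diagonal and independent fair bits below it.

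\subsection{Walsh functions and moments of the error}

We identify $k=\sum_{\ell\in\kappa}2^{\ell-1}\in\natu_0$ with the finite set $\kappa\subset\natu$ and with its digit vector $\vec k$. We write $\lceil\kappa\rceil_q$ for the $q$-th largest element of $\kappa$, with $\lceil\kappa\rceil_q=0$ if $q>|\kappa|$, and put
$$\Vert\kappa\Vert=\sum_{\ell\in\kappa}\ell,\qquad \Vert\kappa\Vert_{(d)}=\sum_{q=1}^d\lceil\kappa\rceil_q.$$
If $\vec x(\ell)$ is the $\ell$-th binary digit of $x$, the Walsh functions are
$$\wal_\kappa(x)=\prod_{\ell\in\kappa}(-1)^{\vec x(\ell)},\qquad \wal_{\bsk}(\bsx)=\prod_{j=1}^s\wal_{\kappa_j}(x_j),\quad \bsk\in\natu_0^s.$$
They form an orthonormal basis of $L^2([0,1]^s)$ \cite{DP}. The coefficients of $f$ in this basis are $\hat f(\bsk)$, and the support of $\bsk$ is $\{j\mid k_j\ne0\}$. Membership of the dual net is recorded by
$$Z(\bsk)=\bsone\Big\{\sum_{j=1}^s\vec k_j^{\,\tran}C_j=\bszero \bmod 2\Big\}.$$

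\begin{lemma}\label{lem:moment}
For $0<p\le2$,
$$\e|\hat\mu-\mu|^p\le\sum_{\bsk\ne\bszero}\Pr(Z(\bsk)=1)\,|\hat f(\bsk)|^p.$$
\end{lemma}

\begin{proof}
Fix the matrices, and regard $\hat\mu$ as a function of the uniform point $\bsD\in[0,1]^s$ whose coordinates have digits $\vec D_j$. Each $\bsx_i$ is also uniform, and almost surely
$$\wal_{\bsk}(\bsD)=(-1)^{\sum_j\vec k_j^{\,\tran}C_j\vec i}\,\wal_{\bsk}(\bsx_i).$$
The average of this sign over $i$ is $Z(\bsk)$. Hence $\e_{\bsD}[\hat\mu\,\wal_{\bsk}(\bsD)]=Z(\bsk)\hat f(\bsk)$, which equals $\mu$ for $\bsk=\bszero$. Jensen's inequality, Parseval's identity and the subadditivity of $y\mapsto y^{p/2}$ give
$$\e_{\bsD}|\hat\mu-\mu|^p\le\Big(\sum_{\bsk\ne\bszero}Z(\bsk)|\hat f(\bsk)|^2\Big)^{p/2}\le\sum_{\bsk\ne\bszero}Z(\bsk)|\hat f(\bsk)|^p.$$
Now average over the matrices.
\end{proof}

\subsection{Error guarantee for the median}

The usual median trick needs only a moment of some positive order.

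\begin{lemma}\label{lem:median}
Let $0<p\le2$ and $\varepsilon\ge0$, and suppose $\e|\hat\mu-\mu|^p\le\varepsilon^p$. Then for all $r\in\natu$,
$$\Pr\big(|\hat\mu^{(r)}-\mu|^2>64^{1/p}\varepsilon^2\big)\le2^{-r}.$$
If $pr\ge4$, then also $\e|\hat\mu^{(r)}-\mu|^2\le64^{1/p}\varepsilon^2$.
\end{lemma}

\begin{proof}
The case $\varepsilon=0$ is trivial. Otherwise put $Y=|\hat\mu^{(r)}-\mu|/(4^{1/p}\varepsilon)$. If $Y>y>0$, then at least $r$ replicates have error above $4^{1/p}\varepsilon y$. By Markov's inequality and independence,
$$\Pr(Y>y)\le\binom{2r-1}{r}(4y^p)^{-r}\le y^{-pr}.$$
Taking $y=2^{1/p}$ proves the first claim. If $pr\ge4$, then $\e Y^2\le1+\int_1^\infty2y^{-3}\rd y=2\le4^{1/p}$, which proves the second.
\end{proof}

\subsection{Walsh coefficients and derivatives}

Each of the leading bits of a frequency allows one integration by parts. The functions $\rho_A$ below are rescaled versions of the kernels of \cite{SY}.

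\begin{lemma}\label{lem:parts}
For each finite $A\subset\natu$ there is a continuous $\rho_A:\mathbb R\to[0,1]$, with period $2^{1-\min A}$ if $A\neq\emptyset$, such that
$$\int_0^1g\,\wal_{A\cup\kappa}\rd x=(-1)^{|A|}\,2^{-\Vert A\Vert}\int_0^1g^{(|A|)}\rho_A\,\wal_\kappa\rd x$$
for every $g\in C^{|A|}([0,1])$ and every finite $\kappa\subset\natu$ whose elements are smaller than all elements of $A$.
\end{lemma}

\begin{proof}
We use induction on $|A|$, starting from $\rho_\emptyset=1$. For $A\ne\emptyset$, let $i=\min A$, $h=2^{-i}$ and $A'=A\setminus\{i\}$. Extend $\wal_{\{i\}}$ periodically and define
$$\rho_A(x)=\frac1h\int_0^x\rho_{A'}(y)\,\wal_{\{i\}}(y)\rd y.$$
The function $\rho_{A'}$ has period $h$, while $\wal_{\{i\}}$ is alternately $1$ and $-1$ on intervals of length $h$. So $\rho_A$ rises from $0$ to at most $1$ on $[0,h]$, falls back to $0$ on $[h,2h]$, and repeats with period $2h$.

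On each interval between consecutive multiples of $2h$, the function $\wal_\kappa$ is constant, and $\rho_A$ vanishes at both ends. Integrating by parts on each such interval gives
$$\int_0^1g^{(|A|-1)}\rho_{A'}\,\wal_{\{i\}\cup\kappa}\rd x=-h\int_0^1g^{(|A|)}\rho_A\,\wal_\kappa\rd x.$$
Combine this with the induction hypothesis for $A'$ and $\{i\}\cup\kappa$.
\end{proof}

\section{ANOVA components and blocks of Walsh coefficients}\label{sec:anova}

Fix $\alpha\in\natu_0$, $\lambda\in(0,1]$ and $f\in C^{(\alpha,\dots,\alpha)}([0,1]^s)$. The ANOVA components of $f$ are defined recursively by
$$f_u=\int f\rd\bsx_{1{:}s\setminus u}-\sum_{v\subsetneq u}f_v,\qquad u\subseteq1{:}s.$$
They sum to $f$ and have the same smoothness as $f$. The component $f_u$ depends only on $\bsx_u=(x_j)_{j\in u}$ and has mean zero in each of these variables. If $\bsk$ has support $u$ and $u'\ne u$, then $f_{u'}\wal_{\bsk}$ has mean zero in any variable that belongs to exactly one of $u$ and $u'$. Hence $\hat f(\bsk)=\hat f_u(\bsk)$.

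For a function $g$ of $\bsx_v$ and a half-open box $J\subseteq[0,1)^{|v|}$, let $\Delta(g,J)$ be the alternating sum of $g$ over the vertices of $J$. The fractional Vitali variation \cite{Dick} is
\begin{equation}\label{eqn:variation}
V_\lambda(g)=\sup_{\mathcal P}\Big(\sum_{J\in\mathcal P}\mathrm{Vol}(J)^{1-2\lambda}\,\Delta(g,J)^2\Big)^{1/2},
\end{equation}
where $\mathcal P$ ranges over partitions of $[0,1)^{|v|}$ into such boxes. For $v=\emptyset$ we set $V_\lambda(g)=|g|$. As in \cite[Section 3]{Pan}, for nonempty $u$ we define
\begin{equation}\label{eqn:norm}
\Vert f\Vert_{u,\alpha,\lambda}=\sup V_\lambda\Big(\bsx_v\mapsto\int f_u^{(\bsalpha_u)}(\bsx_u)\prod_{j\in u\setminus v}\rho_j(x_j)\rd\bsx_{u\setminus v}\Big).
\end{equation}
The supremum is over all $v\subseteq u$, all continuous $\rho_j:[0,1]\to[0,1]$, and all $\bsalpha_u$ with $\alpha_j=\alpha$ for $j\in v$ and $1\le\alpha_j\le\alpha$ for $j\in u\setminus v$. We put $\Vert f\Vert_{\alpha,\lambda}=\max_{u\neq\emptyset}\Vert f\Vert_{u,\alpha,\lambda}$. When this is finite, the relative variations are
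$$\gamma_u=\Vert f\Vert_{u,\alpha,\lambda}/\Vert f\Vert_{\alpha,\lambda},\qquad\text{with }0/0=0.$$

Partition the nonzero frequencies into \emph{blocks}: two frequencies share a block when they have the same values $\lceil\kappa_j\rceil_q$ for all $j\in1{:}s$ and $q\le\alpha+1$. The members of a block $B$ have a common support $u$, and common values of
$$\ell_j=\lceil\kappa_j\rceil_{\alpha+1},\qquad L=\sum_{j\in u}\ell_j,\qquad w=\sum_{j\in u}\big(\Vert\kappa_j\Vert_{(\alpha)}+\lambda\ell_j\big).$$
Within $B$, only the bits of $k_j$ below position $\ell_j$ can vary, so $|B|\le2^L$. The following lemma is \cite[Lemma 4]{Pan} with a less precise constant.

\begin{lemma}\label{lem:block}
Every block $B$ with support $u$ satisfies
$$\sum_{\bsk\in B}|\hat f(\bsk)|^2\le\Vert f\Vert_{u,\alpha,\lambda}^2\,4^{-w}.$$
\end{lemma}

\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\section{Tractability under general randomization}\label{sec:main}

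The distribution of the matrices enters only through the following condition.

\begin{assumption}\label{ass}
There are $d\in\natu_0$ and numbers $\tu\ge0$ such that every $\bsk$ with nonempty support $u$ satisfies
$$\Pr(Z(\bsk)=1)\le2^{-(m-\tu)}\,\bsone\Big\{\sum_{j\in u}\Vert\kappa_j\Vert_{(d)}\ge d(m-\tu)\Big\}.$$
\end{assumption}

Assumption 1 of \cite{Pan} implies this one, since it has $d\ge1$ and a strict inequality in the indicator. Our form also covers the completely random design, where $\Pr(Z(\bsk)=1)=2^{-m}$, with $d=0$ and $\tu=0$. Linear scrambling satisfies it with $d=1$; see Appendix~\ref{app:rls}.

Throughout this section we abbreviate
$$a=\alpha+\lambda,\qquad \sigma=a+\tfrac12,\qquad b=\min(d,a).$$
We first bound a moment of the error of a single replicate.

\begin{theorem}\label{thm:moment}
Let $f\in C^{(\alpha,\dots,\alpha)}([0,1]^s)$ with $\Vert f\Vert_{\alpha,\lambda}<\infty$, and let Assumption~\ref{ass} hold. For $\theta\in(0,1)$, define $p\in(0,2]$ and $c$ by
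$$\frac1p=\theta(a-b)+\frac12,\qquad c=\big(1-2^{-p(1-\theta)\lambda}\big)^{-\alpha-1}.$$
Then
$$\e|\hat\mu-\mu|^p\le\sum_{\emptyset\ne u\subseteq1{:}s}c^{|u|}\Big(\Vert f\Vert_{u,\alpha,\lambda}\,2^{-(\theta a+1/2)(m-\tu)}\Big)^p.$$
\end{theorem}

\begin{proof}
We sum the bound of Lemma~\ref{lem:moment} block by block. A block $B$ with support $u$ contributes only if $\Pr(Z(\bsk)=1)>0$ for some $\bsk\in B$. For such a $\bsk$, put
$$G=w-aL=\sum_{j\in u}\sum_{q=1}^\alpha\big(\lceil\kappa_j\rceil_q-\ell_j\big).$$
We have $\lceil\kappa_j\rceil_q\ge\ell_j$ for $q\le\alpha$ and $\lceil\kappa_j\rceil_q\le\ell_j$ for $q>\alpha$. So $G\ge0$, and Assumption~\ref{ass} gives
$$d(m-\tu)\le\sum_{j\in u}\Vert\kappa_j\Vert_{(d)}\le dL+G.$$
If $d>a$, multiply this by $a/d<1$. In either case we obtain
\begin{equation}\label{eqn:active}
b(m-\tu)\le bL+G=w-(a-b)L.
\end{equation}

H\"older's inequality, $|B|\le2^L$ and Lemma~\ref{lem:block} give
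$$\sum_{\bsk\in B}|\hat f(\bsk)|^p\le|B|^{1-p/2}\Big(\sum_{\bsk\in B}|\hat f(\bsk)|^2\Big)^{p/2}\le\Vert f\Vert_{u,\alpha,\lambda}^p\,2^{(1-p/2)L-pw}.$$
Our choice of $p$ means that $1-p/2=p\theta(a-b)$. By \eqref{eqn:active}, the last exponent is therefore
$$-p\theta\big(w-(a-b)L\big)-p(1-\theta)w\le-p\theta b(m-\tu)-p(1-\theta)w.$$
Since $\Pr(Z(\bsk)=1)\le2^{-(m-\tu)}$ on $B$ and $1+p\theta b=p(\theta a+1/2)$,
$$\sum_{\bsk\in B}\Pr(Z(\bsk)=1)|\hat f(\bsk)|^p\le\Big(\Vert f\Vert_{u,\alpha,\lambda}\,2^{-(\theta a+1/2)(m-\tu)}\Big)^p\,2^{-p(1-\theta)w}.$$

A block with support $u$ is determined by the $(\alpha+1)|u|$ nonnegative integers $\lceil\kappa_j\rceil_q$, and $w$ is at least $\lambda$ times their sum. The sum of $2^{-p(1-\theta)w}$ over these blocks is thus at most
$$\Big(\sum_{i=0}^\infty2^{-p(1-\theta)\lambda i}\Big)^{(\alpha+1)|u|}=c^{|u|}.\qedhere$$
\end{proof}

The main theorem follows by summing over $u$. For $1\le d<\alpha+\lambda$, the bound \eqref{eqn:main} below is the conclusion of \cite[Theorem 5]{Pan}, and \eqref{eqn:product} and \eqref{eqn:summable} are its hypotheses.

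\begin{theorem}\label{thm:main}
Let $\alpha\in\natu_0$, $\lambda\in(0,1]$ and $f\in C^{(\alpha,\dots,\alpha)}([0,1]^s)$ with $\Vert f\Vert_{\alpha,\lambda}<\infty$, and let Assumption~\ref{ass} hold. Suppose that nonnegative sequences $(\gamma_j)_{j\in\natu}$ and $(\tj)_{j\in\natu}$ satisfy
\begin{equation}\label{eqn:product}
\gamma_u\le\prod_{j\in u}\gamma_j,\qquad\tu\le\sum_{j\in u}\tj\qquad\text{for all nonempty }u\subseteq1{:}s,
\end{equation}
and
\begin{equation}\label{eqn:summable}
S=\sum_{j=1}^\infty\big(\gamma_j^{1/\sigma}\,2^{\tj}\big)^\phi<\infty,\qquad\text{where }\phi=\frac{\sigma}{\sigma-b}.
\end{equation}
Then for every $\eta>0$ there is a constant $C_\eta$, depending only on $\alpha,\lambda,d,\eta$ and $S$, such that for all $m,r\in\natu$,
\begin{equation}\label{eqn:main}
\Pr\Big(|\hat\mu^{(r)}-\mu|^2>C_\eta\Vert f\Vert_{\alpha,\lambda}^2\,2^{-(2\alpha+2\lambda+1-2\eta)m}\Big)\le2^{-r}.
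\end{equation}
If $r\ge4(a-b)+2$, then also
\begin{equation}\label{eqn:mse}
\e|\hat\mu^{(r)}-\mu|^2\le C_\eta\Vert f\Vert_{\alpha,\lambda}^2\,2^{-(2\alpha+2\lambda+1-2\eta)m}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:moment} with $\theta=\max(1-\eta/a,1/2)$, so that $\sigma-\eta\le\theta a+1/2\le\sigma$. With $y_j=\gamma_j2^{\sigma\tj}$, condition \eqref{eqn:product} gives
$$\Vert f\Vert_{u,\alpha,\lambda}\,2^{-(\theta a+1/2)(m-\tu)}\le\Vert f\Vert_{\alpha,\lambda}\,2^{-(\sigma-\eta)m}\prod_{j\in u}y_j.$$
Put $p_0=1/(\sigma-b)$. Then $S=\sum_jy_j^{p_0}$ and $p\ge p_0$, so $\sum_jy_j^p\le S^{p/p_0}$. Therefore
$$\sum_{u\subseteq1{:}s}c^{|u|}\prod_{j\in u}y_j^p=\prod_{j=1}^s(1+c\,y_j^p)\le K,\qquad\text{where }K=\exp\big(c\,S^{p/p_0}\big),$$
and
$$\e|\hat\mu-\mu|^p\le K\big(\Vert f\Vert_{\alpha,\lambda}\,2^{-(\sigma-\eta)m}\big)^p.$$
Lemma~\ref{lem:median} now gives \eqref{eqn:main} with $C_\eta=(8K)^{2/p}$. It also gives \eqref{eqn:mse}, because $r\ge4(a-b)+2=4/p_0$ implies $pr\ge4$.
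\end{proof}

\begin{remark}
The other two regimes of \cite{Pan} are included. For the completely random design, \eqref{eqn:summable} reads $\sum_j\gamma_j^{1/\sigma}<\infty$. For $d\ge\alpha+\lambda$, it reads $\sum_j\gamma_j^2\,2^{2\sigma\tj}<\infty$. These are the conditions in Remarks 3 and 7 of that paper.
\end{remark}

\begin{remark}
The proof uses \eqref{eqn:summable} only to bound $\sum_jy_j^p$, and $p>p_0$ when $d<\alpha+\lambda$. In that case it suffices for the series in \eqref{eqn:summable} to converge for every exponent larger than $\phi$. The constant $C_\eta$ then depends on $\sum_jy_j^p$ in place of $S$, and is still independent of $s$.
\end{remark}

\section{Discussion}\label{sec:disc}

The proof explains the exponent $\phi$. As $\theta\to1$, the order of the moment in Theorem~\ref{thm:moment} tends to $p_0=1/(\sigma-b)$. Coordinate $j$ then enters through the $p_0$-th power of $\gamma_j2^{\sigma\tj}$, which is the $j$-th term of \eqref{eqn:summable}. When $d\ge\alpha+\lambda$, we have $p=2$ and the variance already decays at the required rate. When $d<\alpha+\lambda$, the argument gives this rate for a lower moment, and the median converts it into a bound in probability.

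The mean squared error bound in \cite[Section 2.3]{Pan} has an additive term that is made small by increasing $r$, and \cite[Theorem 2]{PanAuto} takes $r\ge m$. In \eqref{eqn:mse}, a fixed $r$ suffices, although choosing it requires an upper bound on the smoothness to be exploited. We have not tried to optimize $C_\eta$, and we do not reproduce the explicit constants in Theorems 2--4 of \cite{Pan}.

\appendix

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

We use Lemma~\ref{lem:parts} on the $\alpha$ leading bits, take a difference in the next bit, and apply Bessel's inequality to the remaining bits. For the use of dyadic differences in bounding Walsh coefficients, see \cite{Dick,Yos}.

For $j\in u$, let $A_j$ be the set of the $\alpha_j=\min(\alpha,|\kappa_j|)$ largest elements of $\kappa_j$. This set is the same for all $\bsk\in B$. Put $N=\sum_{j\in u}\Vert A_j\Vert$, so that $w=N+\lambda L$, and let $v=\{j\in u\mid\ell_j>0\}$. For $j\in u\setminus v$, we have $\kappa_j=A_j$ and $1\le\alpha_j\le\alpha$. For $j\in v$, we have $\alpha_j=\alpha$ and
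$$\kappa_j=A_j\cup\{\ell_j\}\cup\kappa_j^-\qquad\text{with }\kappa_j^-\subseteq\{1,\dots,\ell_j-1\}.$$
The sets $\kappa_j^-$ determine $\bsk$ within $B$. By \eqref{eqn:norm}, the function
$$g(\bsx_v)=\int f_u^{(\bsalpha_u)}(\bsx_u)\prod_{j\in u\setminus v}\rho_{A_j}(x_j)\rd\bsx_{u\setminus v}$$
satisfies $V_\lambda(g)\le\Vert f\Vert_{u,\alpha,\lambda}$. Applying Lemma~\ref{lem:parts} to $\hat f(\bsk)=\hat f_u(\bsk)$ in each variable gives
\begin{equation}\label{eqn:coef}
|\hat f(\bsk)|=2^{-N}\Big|\int_{[0,1]^{|v|}}g(\bsx)\prod_{j\in v}\rho_{A_j}(x_j)\,\wal_{\{\ell_j\}}(x_j)\,\wal_{\kappa_j^-}(x_j)\rd\bsx\Big|.
\end{equation}
If $v=\emptyset$, then $B$ has one element, $L=0$ and $|\hat f(\bsk)|=2^{-N}V_\lambda(g)$, which proves the lemma. Assume now that $v\ne\emptyset$.

Let $h_j=2^{-\ell_j}$ and $J(\bsx)=\prod_{j\in v}[x_j,x_j+h_j)$, a box of volume $2^{-L}$. Let $X$ be the set of $\bsx\in[0,1)^{|v|}$ with $\vec x_j(\ell_j)=0$ for all $j\in v$. The translates of $X$ by the vertices of $J(\bszero)$ tile the cube. For $\bsx\in X$, adding $h_j$ to $x_j$ changes the sign of $\wal_{\{\ell_j\}}$. It leaves $\wal_{\kappa_j^-}$ unchanged, and also $\rho_{A_j}$, because all elements of $A_j$ exceed $\ell_j$. Up to sign, the integral in \eqref{eqn:coef} therefore equals
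$$\int_X\Delta(g,J(\bsx))\prod_{j\in v}\rho_{A_j}(x_j)\,\wal_{\kappa_j^-}(x_j)\rd\bsx.$$
As $\bsk$ runs through $B$, these are distinct Walsh coefficients of a single function supported on $X$. Bessel's inequality and $0\le\rho_{A_j}\le1$ give
\begin{equation}\label{eqn:bessel}
\sum_{\bsk\in B}|\hat f(\bsk)|^2\le4^{-N}\int_X\Delta(g,J(\bsx))^2\rd\bsx.
\end{equation}

The set $X$ is the disjoint union of the boxes $J(\bsz)$, where $\bsz$ runs over the points of $[0,1)^{|v|}$ with $z_j\in2h_j\mathbb Z$ for all $j\in v$. For fixed $\bsy\in J(\bszero)$, the boxes $J(\bsy+\bsz)$ are distinct cells of the partition of $[0,1)^{|v|}$ obtained by cutting axis $j$ at the points of $y_j+h_j\mathbb Z$. So \eqref{eqn:variation} yields
$$\int_X\Delta(g,J(\bsx))^2\rd\bsx=\int_{J(\bszero)}\sum_{\bsz}\Delta(g,J(\bsy+\bsz))^2\rd\bsy\le2^{-L}\,2^{-(2\lambda-1)L}\,V_\lambda(g)^2.$$
The right side is at most $4^{-\lambda L}\Vert f\Vert_{u,\alpha,\lambda}^2$. Inserting this in \eqref{eqn:bessel} proves the lemma. \qed

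\section{Proof of Theorem~\ref{thm:intro}}\label{app:rls}

We check the hypotheses of Theorem~\ref{thm:main} with $\alpha=k-1$ and $\lambda=d=1$.

Let $t_u$ be the $t$-value of the projection of the net onto the coordinates in $u$. This means that whenever $\sum_{j\in u}q_j\le m-t_u$, the first $q_j$ rows of the matrices $\mathcal C_j$, $j\in u$, are together linearly independent over $\mathbb F_2$. It is known that Assumption~\ref{ass} holds with $\tu=t_u+|u|-1$ \cite[Lemma 2.17]{GSM}. We recall a short argument.

Let $\bsk$ have support $u$, and put $e_j=\lceil\kappa_j\rceil_1$. The first $\min(e_j-1,m)$ entries of $\vec k_j^{\,\tran}M_j$ are independent fair bits, and the remaining entries, if any, are $1,0,\dots,0$. If $\sum_{j\in u}e_j\le m-t_u$, then $\sum_j\vec k_j^{\,\tran}M_j\mathcal C_j$ is a nontrivial combination of independent rows, so $Z(\bsk)=0$. Otherwise this sum is uniform on a coset of the span of the first $\min(e_j-1,m)$ rows of the $\mathcal C_j$, $j\in u$. There are at least $m-\tu$ such rows and $m-\tu\le m-t_u$, so the span has dimension at least $m-\tu$. Hence $\Pr(Z(\bsk)=1)\le2^{-(m-\tu)}$, and Assumption~\ref{ass} follows.

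Next, let $g$ be one of the functions whose variation appears in \eqref{eqn:norm}. Up to sign, $\Delta(g,J)$ is the integral over $J\times[0,1]^{|u\setminus v|}$ of $F\prod_{j\in u\setminus v}\rho_j$, where $F$ is a derivative of $f_u$ of order at most $k$ in each variable. The Cauchy--Schwarz inequality on each box gives $V_1(g)\le\Vert F\Vert_{L^2}$. Thus $\Vert f\Vert_{k-1,1}<\infty$.

For fixed $s$, the $\tu$ are bounded in $m$ by some number $T$. Conditions \eqref{eqn:product} and \eqref{eqn:summable} then hold with $\tj=T$ for all $j$, $\gamma_j=1$ for $j\le s$, and $\gamma_j=0$ for $j>s$. Theorem~\ref{thm:main} gives the stated bound with $C=C_\eta^{1/2}$. If the two conditions hold with sequences that do not depend on $s$, then neither does $C$. \qed

\end{document}
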